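# On What the Left Tail of a Sum of Correlated Log-normal Variates Determines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The left tail of a sum of correlated log-normal variates is often replaced by that of a simpler sum, either as an approximation or as the known mean of a control variate. We ask how close the left tails of two different sums can be. For arbitrary positive definite covariance matrices, we prove that their relative difference at the threshold $\gamma$ decays faster than every power of $1/\log(1/\gamma)$ if and only if the two sums have the same block of dominant components. It then decays at least like a power of $\gamma$. Under the usual nondegeneracy condition, a single logarithmic power, depending only on the number of summands, is enough. The remaining components, which are absent from the leading asymptotics, are determined once the tail is known to a high enough power of $\gamma$. For almost every covariance matrix we find that power exactly.

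## 1 Introduction

Sums of correlated log-normal random variables (RVs) describe the output of diversity receivers and the value of baskets of assets. In both settings one needs the probability $\alpha(\gamma)$ that the sum falls below a small threshold $\gamma$. Since no closed form is available, it has long been common to replace the sum by a simpler one, usually a single log-normal RV [6].

The leading behavior of $\alpha$ was found in [7] for two summands. Gulisashvili and Tankov [8] treated any number of summands under a nondegeneracy condition. Their formula has relative error $O(1/\log(1/\gamma))$ and depends on the model through only four constants. The Laplace transform was studied in [10] without that condition. When one component dominates the tail, Alouini, Ben Rached, Kammoun and Tempone [1] used that component as a control variate and obtained an estimator with vanishing relative error. Another estimator with this property, under the same assumption, is given in [4].

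The construction in [1] rests on a coincidence between two different sums, one with $N$ terms and one with a single term. Their left tails agree up to a relative error that is a power of $\gamma$, far beyond the logarithmic accuracy of [8]. It is natural to ask which pairs of log-normal sums are related in this way. One can always discard negligible components. Could a sum also be imitated by an unrelated one, whose many parameters have been tuned for the purpose? And does the tail retain any record of the discarded components?

We answer both questions for all positive definite covariance matrices. Each component has an exponent $a_j\ge0$, and those with $a_j=0$ form the *dominant block*. Two tails agree to all logarithmic orders exactly when the dominant blocks coincide, and then they agree to a power of $\gamma$ (Theorem 2). Under the condition of [8], a fixed logarithmic order suffices (Theorem 1). Agreement to order $\gamma^K$ determines every component with $a_j<K/C_N$, where $C_N$ depends only on $N$ (Theorem 3). For almost every covariance matrix, the order at which the whole model becomes determined is exactly $2\max_ja_j$ (Theorem 4).

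We know of no earlier converse results of this kind. The closest problem in the literature is the identification of a normal vector from the exact law of its maximum or minimum [2, 11]. Here the information is only asymptotic, and the main work is to turn estimates at $\gamma\to0$ into exact identities for the positive moments. We borrow three standard devices: conditioning on a geometric mean [5], isolating the fastest growing terms of a transform [12], and using Hilbert's basis theorem to reduce to finitely many equations [3].

Section 2 fixes the notation, and Section 3 studies the removal of components. Section 4 contains the main results. Section 5 gives examples and lower bounds on the constants.

## 2 Problem Setting

A *model* is a Gaussian vector $Y=(Y_1,\dots,Y_N)^t$ with mean $\mu$ and positive definite covariance $\Sigma$. We set
$$X_i=e^{Y_i},\qquad S=\sum_iX_i,\qquad \alpha(\gamma)=\mathbb P(S\le\gamma),\qquad t=\log(1/\gamma).$$
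Primes refer to a second model, whose dimension may differ. We write $Y\cong Y'$ if the two vectors have the same law after a permutation of coordinates. The standard normal distribution function is $\Phi$. We use multi-index notation, with $\mathbb N=\{0,1,\dots\}$, and $(s)_l=s(s+1)\cdots(s+l-1)$.

### 2.1 Dominant and Hidden Components

As in [8], let $w$ minimize $w^t\Sigma w$ over probability vectors, and put
$$\sigma^2=w^t\Sigma w,\qquad a_j=\frac{(\Sigma w)_j}{\sigma^2}-1,\qquad h=\sum_{w_i>0}w_i(\mu_i-\log w_i).$$
The optimality conditions say that $a_j\ge0$, with equality if $w_j>0$. Define
$$I=\{j:a_j=0\},\quad J=\{j:a_j>0\},\quad I_+=\{i:w_i>0\},\quad I_0=I\setminus I_+,\quad d=|I_+|-1.$$
For $\kappa\ge0$, let $Y^{[\kappa]}=(Y_j)_{a_j\le\kappa}$, with sum $S^{[\kappa]}$. We call $Y^{[0]}$ the *dominant block* and the components in $J$ *hidden*. Removing hidden components changes neither $w,\sigma,h$ nor the remaining exponents.

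The model is *regular* if $I_0=\emptyset$, which is the nondegeneracy condition of [8], and *critical* otherwise. Assumption A of [1] says that $|I|=1$.

Let $U=w^t(Y-\mu)$, which has law $\mathcal N(0,\sigma^2)$, and let $\xi_j=Y_j-(1+a_j)U$. The vector $\xi$ is uncorrelated with $U$, hence independent of it. Put
$$\eta_i=\xi_i-h-\log w_i\quad(i\in I_+),\qquad \zeta_i=\xi_i-h\quad(i\in I_0).$$
Then $\eta$ lies in the $d$-dimensional space $\mathcal V=\{\sum w_i\eta_i=0\}$. Since $(U,\eta,\zeta)$ is a bijective affine image of $Y^{[0]}$, the pair $(\eta,\zeta)$ has a Gaussian density on $\mathcal V\times\mathbb R^{I_0}$. Moreover,
$$S^{[0]}=e^{U+h}(1+R),\qquad R=\psi+\sum_{i\in I_0}e^{\zeta_i},\qquad \psi=\sum_{i\in I_+}w_i(e^{\eta_i}-1-\eta_i).\tag{1}$$
We write $D=\log(1+R)$. Thus $D\ge0$, and $\mathbb P(D<\varepsilon)>0$ for every $\varepsilon>0$.

### 2.2 Accuracy Criteria

For $K>0$, we say that $Y'$ *matches $Y$ to order $K$* if $\alpha'/\alpha=1+O(\gamma^K)$ as $\gamma\to0$. We say that it matches $Y$ *to all logarithmic orders* if $\alpha'/\alpha=1+O(t^{-m})$ for every $m$. Both are equivalence relations.

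## 3 Removing Hidden Components

We first need a rough form of the asymptotics of [8] that also covers critical models.

**Lemma 1.** *We have $\alpha(\gamma)\le\Phi(-(t+h)/\sigma)$ and $\log\alpha(\gamma)=-(t+h)^2/(2\sigma^2)+o(t)$. In particular, $\alpha'\sim\alpha$ implies $\sigma'=\sigma$ and $h'=h$.*

*Proof.* The upper bound follows from $S\ge e^{U+h}$. Given $\varepsilon>0$, choose $C$ so that $\{D\le\varepsilon,\ \max_j\xi_j\le C\}$ has positive probability. If this event and the independent event $\{U\le-t-h-2\varepsilon\}$ both occur, then $S\le\gamma(e^{-\varepsilon}+o(1))$. Hence $\alpha\ge c_\varepsilon\Phi(-(t+h+2\varepsilon)/\sigma)$ for small $\gamma$. ∎

The next lemma extends the comparison made in [1].

**Lemma 2.** *Let $a>0$ and let $p\ge1$ be an integer. Let $V,V'\ge0$ have finite $p$-th moments, with $(\xi,V,V')$ independent of $U$. If $\mathbb E[V^l\mid\xi]=\mathbb E[V'^l\mid\xi]$ for $l<p$, then for every $K<pa$,*
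$$\mathbb P\big(S+Ve^{(1+a)U}\le\gamma\big)-\mathbb P\big(S+V'e^{(1+a)U}\le\gamma\big)=O(\gamma^K\alpha(\gamma)).$$

*Proof.* Given $\xi$ and $r\ge0$, let $u(r)$ solve
$$\sum_je^{(1+a_j)u+\xi_j}+re^{(1+a)u}=\gamma.$$
By (1), $u\le-t-h$. The difference to be estimated is $\mathbb E[G(V)-G(V')]$, where $G(r)=\Phi(u(r)/\sigma)$.

Let $B_q$ be the $q$-th derivative in $u$ of the left side of the equation, evaluated at $u(r)$. Then $\gamma\le B_q\le C^q\gamma$. With dots denoting derivatives in $r$,
$$\dot u=-\frac{e^{(1+a)u}}{B_1},\qquad \dot B_q=\big(B_{q+1}-(1+a)^qB_1\big)\dot u,\qquad \ddot u=\Big(2+2a-\frac{B_2}{B_1}\Big)\dot u^2.$$
By induction, $u^{(l)}$ is $\dot u^l$ times a fixed polynomial in the ratios $B_q/B_1$. Hence $u^{(l)}=O(\gamma^{la})$, and
$$|G^{(p)}(r)|\le Ct^p\gamma^{pa}e^{-(t+h)^2/(2\sigma^2)}$$
for small $\gamma$, uniformly in $r$ and $\xi$. Expand $G$ at $r=0$. The terms of degree less than $p$ cancel in expectation, and Lemma 1 turns the bound on the remainder into the claim. ∎

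Take $p=1$ and $V'=0$, and remove the components one at a time. This gives
$$Y^{[\kappa]}\text{ matches }Y\text{ to every order }K<\min\{a_j:a_j>\kappa\}.\tag{2}$$

## 4 Identification from the Left Tail

We now prove converses to (2). We begin with analytic properties of the RVs in (1), then pass to moments, and finally state the theorems.

### 4.1 Analytic Preliminaries

Let $Z$ have the conditional law of $\zeta$ given $\eta=0$, and let $f_Z$ be its density. For a regular model, $Z$ is empty and $f_Z=1$.

**Lemma 3.** *(i) Let $W$ be a polynomial in $\xi$ times the exponential of an affine function of $\xi$. Then $\mathbb E[W;R\le r]$ and $\mathbb E[W;\psi\le r]$ are real-analytic in $r>0$.*

*(ii) Let $d\ge1$. There is $r_0>0$ such that, for $0<r\le r_0$, the density of $(\psi,\zeta)$ equals $r^{d/2-1}k(r,y)f_Z(y)$, where*
$$k(r,y)=\sum_{j\ge0}\frac{P_j(y)\,r^j}{\Gamma(d/2+j)}$$
*is holomorphic in $|r|<2r_0$ and bounded there by $Ce^{C|y|}$. The $P_j$ are polynomials, and $P_0$ is a positive constant.*

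*Proof.* For a unit vector $\omega\in\mathcal V$ we have $\psi(\rho\omega)=\rho^2\chi(\rho,\omega)$, where
$$\chi(\rho,\omega)=\sum_iw_i\omega_i^2\int_0^1(1-u)e^{u\rho\omega_i}\,du>0.$$
By strict convexity of $\psi$, the map $\rho\mapsto v=\rho\sqrt\chi$ has positive derivative and maps $\mathbb R$ onto $\mathbb R$. Its inverse $\rho(v,\omega)$ is jointly real-analytic, with $\rho(0,\omega)=0$ and $\rho(-v,-\omega)=-\rho(v,\omega)$.

(i) Let $\varphi$ be the density of $(\eta,\zeta)$ multiplied by $\mathbb E[W\mid\eta,\zeta]$. It is a polynomial times a Gaussian density. For $z>0$, a change of variables gives
$$\mathbb E[W;R\le z^2]=\int\varphi\big(\rho\omega,\ y+2\log z\,\mathbf 1\big)\,\rho^{d-1}\,z\,\partial_1\rho\ dv\,dy\,d\omega.$$
Here $\rho$ and $\partial_1\rho$ are evaluated at $(zv,\omega)$. The domain is $\{v\ge0,\ v^2+\sum e^{y_i}\le1,\ |\omega|=1\}$, which does not depend on $z$.

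The pair $(v,\omega)$ ranges over a compact set. So, for $z$ in a small complex neighborhood of any $z_0>0$, the integrand is holomorphic in $z$ and bounded by $Ce^{-c|y|^2}$. This proves analyticity. If $d=0$, omit $(v,\omega)$. If $I_0=\emptyset$, omit $y$. For $\psi$, condition on $\eta$ alone and omit $y$.

(ii) The density of $(\eta,\zeta)$ has the form $cf_Z(y)\exp(-q(\eta)+\ell(y)\cdot\eta)$, with $q$ a quadratic form and $\ell$ affine. Hence the claimed formula holds with
$$k(v^2,y)=\frac c2\int_{|\omega|=1}e^{-q(\rho\omega)+\rho\,\ell(y)\cdot\omega}\,(\rho/v)^{d-1}\,\partial_1\rho\ d\omega,\qquad \rho=\rho(v,\omega).$$
The right side is holomorphic in a disc around $v=0$ that does not depend on $y$, and it is bounded there by $Ce^{C|y|}$. The substitution $\omega\to-\omega$ shows that it is even in $v$. Since $\rho(0,\omega)=0$, its Taylor coefficients are polynomials in $y$, and the first is a positive constant. ∎

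If $d=0$, then $\psi=0$, and we set $P_0=1$ and $P_j=0$ for $j\ge1$. In all cases, for $p\in\mathbb N^{I_0}$ and small $r>0$,
$$\mathbb E[e^{p\cdot\zeta};\psi\le r]=\sum_{j\ge0}\mathbb E[P_j(Z)e^{p\cdot Z}]\,\frac{r^{d/2+j}}{\Gamma(d/2+j+1)}.\tag{3}$$

Let $\mathcal L$ be the class of functions that, for large $s$, have the form
$$F(s)=s^q\int_0^\infty e^{-sx}g(x)\,dx,$$
where $q\in\mathbb N$, the integral converges absolutely, and $g$ is real-analytic on $(0,\infty)$. Such functions grow at most polynomially. Raising $q$ by one replaces $g$ by its primitive. Therefore $\mathcal L$ is a vector space, stable under multiplication by polynomials and under shifts of $s$. By Lemma 3(i), it contains
$$\mathbb E[We^{-sD}]=s\int_0^\infty e^{-sx}\,\mathbb E[W;D\le x]\,dx.$$

The class is also stable under multiplication by $\Gamma(s-c)/\Gamma(s)$ for $c>0$. Indeed, this operation convolves $g$ with $e^x(e^x-1)^{c-1}/\Gamma(c)$, which is $x^{c-1}$ times a function analytic near $[0,\infty)$. For $x$ near $x_0>0$, split the convolution where the argument of $g$ equals $x_0/2$. The first part is analytic in $x$, and so is the second after its interval is rescaled to $[0,1]$.

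The next lemma follows from a classical argument.

**Lemma 4.** *Let $F_1,\dots,F_m\in\mathcal L$ and $\lambda_1<\dots<\lambda_m<\lambda$. If $\sum_ie^{-\lambda_is}F_i(s)=O(s^Ce^{-\lambda s})$ as $s\to\infty$, then every $F_i$ vanishes identically.*

*Proof.* By induction it suffices to treat $F_1$, which is $O(e^{-\varepsilon s})$ for some $\varepsilon>0$. Let $g$ represent $F_1$. The function
$$s\mapsto\int_0^\varepsilon e^{s(\varepsilon-x)}g(x)\,dx$$
is entire of exponential type. It is bounded on $\operatorname{Re}s\le0$ and on the positive real axis. The Phragmén–Lindelöf principle bounds it in the two remaining quadrants. It is therefore constant, and equal to its limit $0$ at $-\infty$. Thus $g=0$ on $(0,\varepsilon)$, and by analyticity on $(0,\infty)$. ∎

We now expand the negative moments of $S$ in powers of the hidden components. For a polynomial $Q$ and $n\in\mathbb N^J$, define the entire function
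$$M_{Q,n}(s)=\frac{(-1)^{|n|}(s)_{|n|}}{n!}\,\mathbb E\big[Q(Y)\,X^n\,(S^{[0]})^{-s-|n|}\big].$$
The series $\sum_nM_{Q,n}(s)$ need not converge. However, it is asymptotic as $s\to+\infty$, and it terminates at the negative integers.

**Lemma 5.** *(i) $M_{Q,n}(s)=e^{\sigma^2s^2/2-(h+\sigma^2n\cdot a)s}F(s)$ for some $F\in\mathcal L$.*

*(ii) For every $K>0$ there is $C$ such that, as $s\to\infty$,*
$$\mathbb E[Q(Y)S^{-s}]=\sum_{n\cdot a<K}M_{Q,n}(s)+O\big(s^Ce^{\sigma^2s^2/2-(h+\sigma^2K)s}\big).$$

*(iii) For $k\in\mathbb N$ and $x>0$,*
$$\sum_nM_{Q,n}(-k)\,x^{n\cdot a}=\mathbb E\Big[Q(Y)\Big(\sum_{j=1}^Nx^{a_j}X_j\Big)^k\Big].$$

*Proof.* By (1),
$$X^n(S^{[0]})^{-s-|n|}=e^{-(s-n\cdot a)U}\,e^{n\cdot\xi}\,e^{-(s+|n|)(h+D)}.$$
Integrating $Q(Y)e^{-(s-n\cdot a)U}$ over $U$ gives $e^{\sigma^2(s-n\cdot a)^2/2}$ times a polynomial in $(s,\xi)$. This proves (i).

For (ii), we may assume $J\neq\emptyset$. Choose $L$ with $L\min_{j\in J}a_j\ge K$. Apply Taylor's formula with $L$ terms to $b\mapsto(S^{[0]}+b)^{-s}$, and set $b=\sum_{j\in J}X_j$. Since $|Q|\le1+Q^2$, the Lagrange remainder contributes at most $\sum_{|n|=L}|M_{1+Q^2,n}(s)|$. Part (i) bounds this sum, as well as the Taylor terms with $n\cdot a\ge K$.

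Part (iii) is the multinomial theorem. ∎

### 4.2 From the Tail to the Moments

A log-normal law is not determined by its moments among all laws [9]. We need the auxiliary fact that moments do suffice within our class. Write $m_k(Y)=\mathbb ES^k$.

**Proposition 1.** *For each $N$ there is an integer $k_N\ge1$ such that any two models of dimension at most $N$ with $m_k(Y)=m_k(Y')$ for $k\le k_N$ satisfy $Y\cong Y'$.*

*Proof.* Each $m_k$ is a polynomial in the numbers $e^{\mu_i}$ and $e^{\Sigma_{ij}/2}$. By Hilbert's basis theorem, for each pair of dimensions, finitely many of the equations $m_k(Y)=m_k(Y')$ imply all of them. It therefore suffices to prove the following claim.

*Consider Gaussian vectors, possibly singular or empty, with $\operatorname{var}(Y_i-Y_j)>0$ for $i\ne j$. Pairwise inequivalent vectors of this kind have linearly independent sequences $(m_k)_{k\ge0}$.*

We induct on the largest dimension. The case of dimension $0$ holds because $m_0=1$. Suppose that $\sum_rc_rm_k(Y^r)=0$ for all $k$, with every $c_r\ne0$ and some $Y^r$ nonempty.

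Let $v$ be the largest variance of any coordinate, and call $(r,i)$ a *root* if $\Sigma^r_{ii}=v$. Put $\delta^r_{ij}=v-\Sigma^r_{ij}$. Then
$$2\delta^r_{ij}=\operatorname{var}(Y^r_i-Y^r_j)+\delta^r_{ii}+\delta^r_{jj}.$$
So there is $\delta>0$ with $\delta^r_{ij}\ge\delta$, except when $i=j$ is a root, in which case $\delta^r_{ii}=0$.

Dropping the index $r$, we have
$$e^{-vk^2/2}m_k=\sum_{|p|=k}\frac{k!}{p!}\exp\Big(p\cdot\mu-\frac12\sum_{i,j}\delta_{ij}p_ip_j\Big).$$
Fix $L$ and let $k\ge2L$. If $p_i\le k-L$ for all roots $i$, then $\sum\delta_{ij}p_ip_j\ge\delta kL$. These terms add up to at most $(\sum_je^{\mu_j})^ke^{-\delta kL/2}$.

Every other term has $p_i=k-l$ with $l<L$ for exactly one root $i$. For given $i$ and $l$, these terms add up to
$$e^{-vk^2/2}\binom kl\mathbb E\Big[e^{kY_i}\Big(\sum_{j\ne i}e^{Y_j-Y_i}\Big)^l\Big]=\binom kle^{k\mu_i}\,m_l(Y^{i,k}),$$
where $Y^{i,x}=(Y_j-Y_i-x\delta_{ij})_{j\ne i}$. Define
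$$G_l(x)=\sum_{\text{roots }(r,i)}c_r\,e^{x\mu^r_i}\,m_l(Y^{r,i,x}).$$
This is a finite sum $\sum_\tau g_{l,\tau}e^{\tau x}$ with real exponents. We have shown that
$$\sum_{l<L}\binom klG_l(k)=O(e^{-T_Lk}),\qquad\text{with }T_L\to\infty\text{ as }L\to\infty.$$
For $\tau>-T_L$, the polynomial $k\mapsto\sum_{l<L}\binom klg_{l,\tau}$ must then vanish, so each of its coefficients $g_{l,\tau}$ vanishes. Letting $L\to\infty$ gives $G_l\equiv0$ for every $l$.

The vectors $Y^{r,i,x}$ are of the kind considered in the claim and have smaller dimension. Their covariances do not depend on $x$, and their means are affine in $x$. Hence, apart from finitely many $x$, two of them are equivalent only if one permutation identifies their laws for all $x$. This divides the roots into classes.

By the induction hypothesis, $\sum c_re^{x\mu_i^r}=0$ over each class, for all but finitely many $x$. It follows that $\sum c_r=0$ over the roots of a class that share a value of $\mu_i^r$. For such roots, the law of $Y_i$, the law of the differences $Y_j-Y_i$, and their covariances $-\delta_{ij}$ with $Y_i$ all agree. These roots therefore belong to the same $Y^r$. The sum is then a positive multiple of a single $c_r$, a contradiction. ∎

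The next proposition converts an estimate of the left tail into exact identities. Define
$$\Pi_k(x)=\mathbb E\Big(\sum_{j=1}^Nx^{a_j}X_j\Big)^k,$$
a finite sum of real powers of $x$ with positive coefficients.

**Proposition 2.** *If $Y'$ matches $Y$ to order $K$, then $\Pi_k$ and $\Pi_k'$ have the same coefficient of $x^\tau$ for every $k\in\mathbb N$ and every $\tau<K$.*

*Proof.* By Lemma 1, the models share $\sigma$ and $h$, and
$$|\alpha-\alpha'|\le C\exp\big(-(t+h)^2/(2\sigma^2)-Kt\big)\qquad(t\ge0).$$
Since $\mathbb ES^{-s}=s\int_{\mathbb R}e^{st}\alpha(e^{-t})\,dt$, we get
$$\mathbb ES^{-s}-\mathbb ES'^{-s}=O\big(se^{\sigma^2s^2/2-(h+\sigma^2K)s}\big).$$
By Lemmas 4 and 5, for each $\tau<K$ the function $\sum_{n\cdot a=\tau}M_{1,n}(s)$ is the same for both models when $s$ is large. It is entire, so we may put $s=-k$ and apply Lemma 5(iii). ∎

### 4.3 Recovering the Dominant Block

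By (2), statements about logarithmic orders are unaffected when each model is replaced by its dominant block. We make this replacement in the two proofs below. Conditioning on $U$ in (1) then gives
$$\alpha(\gamma)=\frac{e^{-\sigma^2s^2/2}}{\sigma\sqrt{2\pi}}\,\hat g(s),\qquad s=\frac{t+h}{\sigma^2},\qquad g(x)=e^{-x^2/(2\sigma^2)}\,\mathbb P(D\le x),\tag{4}$$
where $\hat g$ is the Laplace transform of $g$.

**Theorem 1.** *For each $N$ there is an integer $j_N$ with the following property. Let $Y,Y'$ have dimension at most $N$, let $Y$ be regular, and let $\alpha'\sim\alpha$. Then either $Y'^{[0]}\cong Y^{[0]}$, or*
$$\frac{\alpha'(\gamma)}{\alpha(\gamma)}-1\sim\frac{c}{(\log(1/\gamma))^{j}}$$
*for some $c\ne0$ and some integer $1\le j\le j_N$.*

*Proof.* The models share $\sigma$ and $h$, so $\hat g'\sim\hat g$. For a regular model, $R=\psi$ and the $P_j$ are numbers. Then (3) gives $\hat g(s)\sim P_0s^{-d/2-1}$. For a critical model, $R\ge e^{\zeta_i}$, so $\hat g$ decays faster than every power. Hence $Y'$ is regular, $d'=d$ and $P_0'=P_0$.

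If $P_j=P_j'$ for all $j$, then $R$ and $R'$ have the same law, by (3) and Lemma 3(i). The dominant blocks are then equivalent, by (1) and Proposition 1. Otherwise let $j\ge1$ be the first index with $P_j\ne P_j'$. Then (3) gives
$$\hat g'(s)-\hat g(s)\sim(P_j'-P_j)\,s^{-d/2-j-1},$$
which is the asserted behavior.

It remains to bound $j$. The density of $\eta$ is proportional to $\exp(\nu^t\Sigma^{-1}\eta-\frac12\eta^t\Sigma^{-1}\eta)$, where $\nu_i=\mu_i-h-\log w_i$. By (3) and Watson's lemma, $\mathbb Ee^{-\theta\psi}$ has the asymptotic series $\sum_jP_j\theta^{-d/2-j}$. Laplace's method therefore identifies $P_j/P_0$ with the coefficient of $\varepsilon^{2j}$ in the formal series
$$\mathbb E\exp\Big(\varepsilon\,\nu^t\Sigma^{-1}G-\frac{\varepsilon^2}2G^t\Sigma^{-1}G-\sum_{l\ge3}\frac{\varepsilon^{l-2}}{l!}\sum_iw_iG_i^l\Big).$$
Here $G$ is the centered Gaussian vector on $\mathcal V$ with density proportional to $e^{-\sum w_iG_i^2/2}$. Its covariance is $\operatorname{diag}(1/w_i)-\mathbf 1\mathbf 1^t$.

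Thus $P_j/P_0$ is a polynomial in the $w_i$, $1/w_i$, $\nu_i$ and the entries of $\Sigma^{-1}$, and this polynomial depends only on $j$ and $d$. By Hilbert's basis theorem there is $j_N$ such that, for every $d<N$, the equations $P_j/P_0=P_j'/P_0'$ with $j\le j_N$ imply all the others. ∎

The next theorem is the main result. It makes no assumption on the covariance matrices beyond positive definiteness.

**Theorem 2.** *For any two models, the following are equivalent:*

*(a) $Y'$ matches $Y$ to all logarithmic orders;*

*(b) $Y'^{[0]}\cong Y^{[0]}$;*

*(c) $Y'$ matches $Y$ to some order $K>0$.*

*Proof.* By (2), (b) implies (c), and (c) clearly implies (a). Assume (a). By Theorem 1, we may suppose that both models are critical. We will show that $R$ and $R'$ have the same moments.

The vector $Z$ is now itself a model. Denote its sum by $\tilde S$, its constants by $\tilde\sigma,\tilde h$, and its exponents by $b_i$. Its RVs $\tilde U,\tilde D$ are defined as in Section 2. In this proof, $M_{Q,n}$ refers to $Z$.

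*Step 1: negative moments of $R$.* We claim that for every $K>0$, as $z\to\infty$,
$$\mathbb ER^{-z}=\sum_{j+n\cdot b<K}\frac{\Gamma(z-\frac d2-j)}{\Gamma(z)}\,M_{P_j,n}\big(z-\tfrac d2-j\big)+O\big(z^Ce^{\tilde\sigma^2z^2/2-(\lambda+\tilde\sigma^2K)z}\big),\tag{5}$$
where $\lambda=\tilde h+\tilde\sigma^2d/2$. For $d=0$ this is Lemma 5(ii).

For $d\ge1$, Lemma 3(ii) gives
$$\mathbb ER^{-z}=\mathbb E\int_0^{r_0}r^{d/2-1}k(r,Z)\,(r+\tilde S)^{-z}\,dr+O(r_0^{-z}).$$
Replace $k$ by its first $L$ Taylor terms. The error is at most $C_Lr^Le^{C|Z|}$, with $C$ independent of $L$. Extend the integrals to $(0,\infty)$, at a cost $O(r_0^{-z})$, and use
$$\int_0^\infty r^{c-1}(r+\tilde S)^{-z}\,dr=\frac{\Gamma(c)\Gamma(z-c)}{\Gamma(z)}\,\tilde S^{c-z}.$$
The $j$-th term becomes $\Gamma(z-d/2-j)\,\mathbb E[P_j(Z)\tilde S^{d/2+j-z}]/\Gamma(z)$, which we expand by Lemma 5(ii).

Since $\tilde S\ge e^{\tilde U+\tilde h}$, we have $\mathbb E[e^{C|Z|}\tilde S^{-s}]=O(e^{\tilde\sigma^2s^2/2+C's})$. The Taylor error therefore contributes $O(e^{\tilde\sigma^2z^2/2-(\tilde\sigma^2L-C')z})$. Taking $L$ large proves (5).

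The $(j,n)$ term of (5) is
$$e^{\tilde\sigma^2z^2/2-(\lambda+\tilde\sigma^2(j+n\cdot b))z}$$
times a member of $\mathcal L$. For $(j,n)=(0,0)$ that member is positive and of size $e^{o(z)}$, because $\mathbb Ee^{-z\tilde D}=e^{o(z)}$. Consequently,
$$\mathbb ER^{-z}=e^{\tilde\sigma^2z^2/2+O(z)}.\tag{6}$$

*Step 2: comparing the two models.* By symmetry assume $\tilde\sigma\ge\tilde\sigma'$. Call a function *negligible* if it is $O(e^{\tilde\sigma^2z^2/2-Tz})$ for every $T$. Put
$$A(z)=\int_0^\infty x^{-z}g(x)\,dx=\frac1{\Gamma(z)}\int_0^\infty s^{z-1}\hat g(s)\,ds.$$
We have $A(z)\le\mathbb ED^{1-z}/(z-1)$ and $D\ge\min(1,R/2)$. By (6), both $A(z)$ and the corresponding $A'(z)$ are $O(e^{\tilde\sigma^2z^2/2+Cz})$.

By (a) and (4), $|\hat g-\hat g'|\le C_ms^{-m}\hat g$ for all $s>0$. Hence $|A(z)-A'(z)|\le C_mA(z-m)$ for large $z$. Since $m$ is arbitrary, $A-A'$ is negligible.

Next,
$$\mathbb ER^{-z}=\int_0^\infty x^{-z-1}\left[z\Big(\frac{x}{e^x-1}\Big)^{z+1}e^{x+x^2/(2\sigma^2)}\right]g(x)\,dx,$$
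and the range $x>1$ contributes at most $1$. On $[0,1]$ we have $x/(e^x-1)\le1$, so the bracket equals $\sum_{j<L}\pi_j(z)x^j+O(z^{L+1}x^L)$. The $\pi_j$ are polynomials common to both models. Therefore
$$\mathbb ER^{-z}-\mathbb ER'^{-z}=\sum_{j<L}\pi_j(z)\,(A-A')(z+1-j)+O\Big(z^{L+1}\big[1+(A+A')(z+1-L)\big]\Big).$$
Since $L$ is arbitrary, this difference is negligible. By (6), $\tilde\sigma=\tilde\sigma'$.

*Step 3: residues.* Apply Lemma 4 to the difference of the two expansions (5). For each exponential rate, the terms with that rate have the same sum in both models. The leading terms are nonzero, so $\lambda=\lambda'$, and the meromorphic function
$$P_0\,\Gamma(z-d/2)\,\mathbb E(\tilde S^{[0]})^{d/2-z}$$
is common to both models. Its rightmost pole is at $d/2$, so $d=d'$.

With $s=z-d/2$, it follows that for each $\tau\ge0$ the meromorphic function
$$\sum_{j+n\cdot b=\tau}\Gamma(s-j)\,M_{P_j,n}(s-j)$$
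is common to both models. Take its residue at $s=-k$, where $k\in\mathbb Z$. The factor $\Gamma(s-j)$ has residue $(-1)^l/l!$ when $l=j+k\ge0$, and Lemma 5(iii) evaluates $M_{P_j,n}(-l)$. Writing $\beta=\tau+k$, we find that the numbers
$$c_{k,\beta}=\sum_{p\in\mathbb N^{I_0}:\ |p|+p\cdot b=\beta}\frac{(-1)^{|p|}}{p!}\,\mathbb E\big[P_{|p|-k}(Z)\,e^{p\cdot Z}\big]$$
are common to both models. Here $P_j=0$ for $j<0$. This holds for all $k$ and $\beta$, since $c_{k,\beta}=0$ when $\beta<k$.

*Step 4: positive moments of $R$.* For $\theta\ge0$, define the finite sum
$$\Lambda_\beta(\theta)=\sum_{|p|+p\cdot b=\beta}\frac{(-\theta)^{|p|}}{p!}\,\mathbb E\big[e^{p\cdot\zeta}e^{-\theta\psi}\big].$$
Fix an integer $q>\beta$. Then $\theta^{-q}\Lambda_\beta(\theta)$ is the Laplace transform of a linear combination of iterated primitives of the functions $\mathbb E[e^{p\cdot\zeta};\psi\le r]$. This combination is analytic on $(0,\infty)$ by Lemma 3(i). By (3), for small $r$ it equals
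$$\sum_{k\le\beta}c_{k,\beta}\,\frac{r^{d/2+q-k-1}}{\Gamma(d/2+q-k)}.$$
Hence $\Lambda_\beta$ is common to both models.

Differentiate $l$ times at $\theta=0+$ and sum over $\beta$. Only indices with $|p|\le l$ contribute, and their total is
$$(-1)^l\,\mathbb E\Big(\psi+\sum_ie^{\zeta_i}\Big)^l=(-1)^l\,\mathbb ER^l.$$
So $R$ and $R'$ have the same moments. Then (1) and Proposition 1 give (b). ∎

In particular, no sum with fewer than $|I|$ terms matches $Y$ to all logarithmic orders. A single log-normal RV does so if and only if Assumption A of [1] holds, and it must then have the law of the component selected there.

### 4.4 Recovering the Hidden Components

**Theorem 3.** *For each $N$ there is $C_N$ with the following property. Let $Y,Y'$ have dimension at most $N$, and let $\kappa\ge0$. If $Y'$ matches $Y$ to an order $K>C_N\kappa$, then $Y'^{[\kappa]}\cong Y^{[\kappa]}$. In particular, two models that match to every order are equivalent.*

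*Proof.* Take $C_N=k_N^N$. The case $\kappa=0$ is covered by Theorem 2, so let $\kappa>0$.

By Proposition 2 with $k=1$, the models have the same set of exponents below $K$. At most $N-1$ of these are positive. Hence one of the $N$ intervals $(k_N^i\kappa,\,k_N^{i+1}\kappa]$, $0\le i<N$, contains no exponent of either model. Write it as $(\kappa_1,k_N\kappa_1]$.

For $k\le k_N$, the terms of $\Pi_k$ of degree at most $k_N\kappa_1$ are exactly those that involve only $Y^{[\kappa_1]}$. Their coefficients add up to $m_k(Y^{[\kappa_1]})$, and the same holds for $Y'$. Since $k_N\kappa_1<K$, Propositions 1 and 2 give $Y^{[\kappa_1]}\cong Y'^{[\kappa_1]}$. An equivalence preserves exponents, so it restricts to $Y^{[\kappa]}\cong Y'^{[\kappa]}$. ∎

When there are no coincidences among the parameters, the required order can be found exactly.

**Assumption G.** The variances $\Sigma_{ii}$, $i\in I$, are distinct, and the exponents $a_j$, $j\in J$, are linearly independent over $\mathbb Q$.

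This holds for Lebesgue-almost every $\Sigma$. Indeed, once $I_+$ and the corresponding block of $\Sigma$ are fixed, the other exponents are nonconstant affine functions of disjoint sets of entries.

**Theorem 4.** *Let $Y$ have dimension $N$ and satisfy Assumption G. Put $a^*=\max_ja_j$.*

*(i) Every model of dimension at most $N$ that matches $Y$ to an order $K>2a^*$ is equivalent to $Y$.*

*(ii) If $a^*>0$, some inequivalent model of dimension $N$ matches $Y$ to every order $K<2a^*$.*

*Proof.* (i) The dominant blocks are equivalent by Theorem 2. By Proposition 2 with $k=1$, each of the distinct numbers $a_j$, $j\in J$, is an exponent of $Y'$. Counting components shows that each occurs once and that there are no other positive exponents. Label $Y'$ so that the dominant blocks have the same law and $a_j'=a_j$.

By rational independence, the coefficient of $x^{a_j}$ in $\Pi_{k+1}$ is
$$(k+1)\,\mathbb E\big[X_j(S^{[0]})^k\big]=(k+1)\,\mathbb EX_j\cdot m_k\big((Y_i+\Sigma_{ij})_{i\in I}\big).$$
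Proposition 2 with $k=0$ in this formula gives $\mathbb EX_j=\mathbb EX_j'$. Using all $k$ and Proposition 1, we get
$$(Y_i+\Sigma_{ij})_{i\in I}\cong(Y_i+\Sigma'_{ij})_{i\in I}.$$
The variances are distinct, so the permutation is the identity. Thus $\Sigma_{ij}=\Sigma'_{ij}$ for $i\in I$ and $j\in J$.

For $i,j\in J$, we have $a_i+a_j<K$. The coefficient of $x^{a_i+a_j}$ in $\Pi_2$ gives $\mathbb E[X_iX_j]=\mathbb EX_i\,\mathbb EX_j\,e^{\Sigma_{ij}}$. This determines the remaining covariances, and then $\mu_j=\log\mathbb EX_j-\Sigma_{jj}/2$.

(ii) Take $j$ with $a_j=a^*$, and multiply $X_j$ by an independent nonconstant log-normal RV $H$ of mean $1$. The trace of the covariance increases, so the new model is not equivalent to $Y$. Apply Lemma 2 to $Y$ with its $j$-th component removed, taking $V=e^{\xi_j}$, $V'=He^{\xi_j}$ and $p=2$. ∎

## 5 Examples

**The test case of [1].** The four-dimensional model simulated there can be written as $S=X_1+VX_1^2$. Here $Y_1\sim\mathcal N(4,1)$, and $V$ is independent of $X_1$. The RV $e^4V$ is a sum of three independent log-normals with log-means $0$ and log-variances $1,\frac12,\frac12$.

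By (2) and Proposition 2, $X_1$ alone matches this model to every order below $1$ and to no order above $1$. Replacing $V$ by the log-normal RV with the same mean and variance gives a two-term sum. By Lemma 2, it matches to every order below $3$.

No two-term sum matches to an order above $3$. By Theorem 2 and Proposition 2, it would have the form $X_1+V'X_1^2$, with $V'$ log-normal and sharing three moments with $V$. But the third central moment of $e^4V$ is about $68.9$, while that of the fitted log-normal RV is about $37.2$.

**Brownian covariance.** Let $\Sigma_{ij}=\min(t_i,t_j)$ with $0<t_1<\dots<t_N$, as for a discretely sampled Asian option. Then $w=(1,0,\dots,0)^t$ and every $a_j$ vanishes. For $N\ge2$ the model is critical, and it lies on the boundary of Assumption A of [1]. By Theorem 2, any sum that matches it to all logarithmic orders must contain all $N$ of its terms.

**Regularity is needed in Theorem 1.** Let $G_1,G_2,G_3$ be independent standard normal RVs, let $b>2$, and put
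$$Y=(G_1,\ G_1+G_2,\ G_1+bG_2+G_3),\qquad Y'=(G_1,\ G_1+G_2).$$
Each model is its own dominant block. With $y=t+\log(1+e^{G_2})$, we have $\alpha'=\mathbb E\Phi(-y)$. For large $t$, the Mills ratio bound gives
$$0\le\alpha'-\alpha\le\mathbb E\big[\Phi(-y)\min\{1,(y+1)e^{bG_2+G_3}\}\big].$$
The event $\{e^{G_2}\le t^{-1/2}\}$ contributes $O(t^{1-b/2}\alpha')$. Its complement contributes at most $\Phi(-t)e^{-\sqrt t/2}$. Restricting to $\{G_2\le-\log t\}$ shows that $\alpha'\ge\Phi(-t)e^{-(\log t)^2}$ for large $t$. Hence $\alpha'/\alpha=1+O(t^{1-b/2})$. Since $b$ is arbitrary, no fixed logarithmic order works for all critical models, even in dimension three.

**The constants grow at least quadratically.** We use the fact that a continuous map from a nonempty open subset of $\mathbb R^p$ to $\mathbb R^{p-1}$ is never injective. Let $N\ge2$.

Models with $\Sigma$ near the identity and $\mu_1<\dots<\mu_N$ are regular, pairwise inequivalent, and have no hidden components. They form an open set of dimension $p=N(N+3)/2$. Two of them therefore share $(\sigma,h,P_0,\dots,P_{p-4})$. By the proof of Theorem 1, any admissible $j_N$ satisfies
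$$j_N\ge\frac{N(N+3)}2-3.$$

Next take $Y_1\sim\mathcal N(0,1)$ and $Y_j=2Y_1+\xi_j$ for $j\ge2$, where $(\xi_j)_{j\ge2}$ is an independent model with increasing means. This family is pairwise inequivalent and has dimension $p=(N-1)(N+2)/2$. Two of its members give the same first $p-1$ moments of $\sum_{j\ge2}e^{\xi_j}$. By Lemma 2, they match to every order below $p$. Taking $\kappa=1$ in Theorem 3 shows that any admissible $C_N$ satisfies
$$C_N\ge\frac{(N-1)(N+2)}2.$$
For $N\ge3$, this also shows that Theorem 4(i) can fail when exponents coincide.

## 6 Conclusion

We have characterized the pairs of correlated log-normal sums whose left tails agree beyond logarithmic accuracy. They are exactly the pairs with a common dominant block, so the mechanism behind the control variate of [1] is the only one available within this family. The hidden components are recovered from corrections that are powers of the threshold, and for almost every covariance matrix the decisive power is $2\max_ja_j$. The uniform constants $j_N$ and $C_N$ come from Hilbert's basis theorem. We have shown that they are finite and at least quadratic in $N$, but we have no explicit upper bounds for them.
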